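# A Counting Proof of the Limit to Discrimination in Heterogeneous Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two distinct individuals are drawn uniformly at random from a finite population to play a symmetric $2\times2$ coordination or anti-coordination game. Each sees the other's type but not her own. Laruelle and Rocha (2022) proved that a symmetric Nash equilibrium treats at most three groups differently. We obtain this theorem directly from one counting identity, without computing the expected payoff function. Under their assumption that every type has at least two members, the same identity yields all symmetric equilibria. Those of anti-coordination games are given by a single formula, which includes two boundary cases missing from the 2022 classification.

## 1. Introduction

Games whose players see the opponent's type but not their own were analyzed by Iñarra and Laruelle (2012), Barreira da Silva Rocha and Laruelle (2013), and Iñarra, Laruelle and Zuazo-Garin (2015). In these heterogeneous games types have no effect on payoffs, yet they may affect how an individual is treated. Laruelle and Rocha (2022) consider two actions and a finite population with any number of types. Their main result is that a symmetric equilibrium has at most three different treatments. They also show that discrimination arises in anti-coordination games but not in coordination games, and they list the equilibria.¹

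This paper gives a simpler proof of that result. Attach to each individual the probability that others cooperate with her, and let $S$ be the total over the $n$ individuals. A player could be anybody except her opponent. So an opponent whose own number is $a$ cooperates with probability $(S-a)/(n-1)$. Only one value of $a$ leaves the player indifferent, and every other treatment must be $0$ or $1$.

The original proof also relies on the indifference of a player who randomizes. It first computes the probability of each pair of types, forms the expected payoff as a double sum, regroups that sum, and compares its coefficients in a lemma. The count above replaces these four steps. It also replaces the three cases in the proof for coordination games by one comparison, and the four separate equilibrium computations for discrimination in anti-coordination games by one.

Section 2 describes the game and derives the counting identity. Section 3 states the results, and Section 4 discusses them together with their known counterpart in market entry games. The proofs are in the Appendix and use no outside result.

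¹ Comparisons and theorem numbers refer to the 2022 preprint. We have not been able to consult the later article by Laruelle and Rocha (2025).

## 2. Heterogeneous games in a finite population

The model is that of Laruelle and Rocha (2022). There are $n$ individuals and a set $T$ of $m\ge2$ types. Type $t$ has $n_t\ge2$ members. An ordered pair of distinct individuals is drawn uniformly at random and plays the symmetric game with row payoffs

$$
\begin{array}{c|cc}
 & \text{Cooperate} & \text{Defect}\\ \hline
\text{Cooperate} & 0 & y\\
\text{Defect} & z & 0
\end{array}
$$

where either $y,z<0$ (coordination) or $y,z>0$ (anti-coordination). Each player observes only the type of her opponent. Throughout, a *heterogeneous game* is a game satisfying these assumptions. We write

$$
\zeta=\frac{y}{y+z}\in(0,1)\qquad\text{and}\qquad c=(n-1)\zeta .
$$

A *strategy* $\alpha=(\alpha_t)_{t\in T}$ prescribes cooperating with probability $\alpha_t$ against type $t$. It is *$l$-discriminating* if it takes exactly $l$ values, *non-discriminating* if $l=1$, and *totally discriminating* if $l=m$. It is a *symmetric equilibrium* if it is a best reply to itself.

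Suppose that the opponent uses $\alpha$ and has type $t$. Let $S=\sum_{s\in T}n_s\alpha_s$ be the total of $\alpha$ over all individuals. The player is equally likely to be any of the $n-1$ individuals other than the opponent, and over these the total is $S-\alpha_t$. Hence the opponent cooperates with probability

$$
q_t=\frac{S-\alpha_t}{n-1}. \tag{1}
$$

From the matrix, the player's gain from cooperating rather than defecting is

$$
g_t=y(1-q_t)-zq_t=(y+z)(\zeta-q_t). \tag{2}
$$

Every type is met with positive probability, and the action against each type is chosen separately. A strategy is therefore a best reply exactly when it is optimal against each type. Thus $\alpha$ is a symmetric equilibrium if and only if, for every $t$,

$$
\alpha_t>0\ \Rightarrow\ g_t\ge0
\qquad\text{and}\qquad
\alpha_t<1\ \Rightarrow\ g_t\le0. \tag{3}
$$

## 3. Symmetric Nash equilibria in a finite population

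Theorems 1 to 3 are due to Laruelle and Rocha (2022), whose numbering we keep. The first concerns players who ignore types.

**Theorem 1.** *In a heterogeneous game, the non-discriminating symmetric equilibria are the constant strategies $0$, $\zeta$ and $1$ if $y,z<0$, and the constant strategy $\zeta$ alone if $y,z>0$.*

The second is the main theorem. Its proof needs only Section 2.

**Theorem 2.** *In any symmetric equilibrium $\alpha$ of a heterogeneous game, every $\alpha_t$ equals $0$, $1$ or $S-c$. Hence no symmetric equilibrium is $l$-discriminating with $l>3$, and none is totally discriminating when $m>3$.*

In coordination games the bound drops from three to one.

**Theorem 3.** *In a heterogeneous game with $y,z<0$, every symmetric equilibrium is non-discriminating.*

For anti-coordination games, call $(T_1,T_2,T_3)$ a *split* if these sets are disjoint, possibly empty, and have union $T$. Let $N_k$ be the number of individuals whose type lies in $T_k$, and set

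$$
\lambda=\frac{c-N_3}{N_2-1}. \tag{4}
$$

Since every type has at least two members, $N_2\neq1$. So $\lambda$ is defined for every split, including those with $T_2=\emptyset$.

**Theorem 4.** *In a heterogeneous game with $y,z>0$, a strategy $\alpha$ is a symmetric equilibrium if and only if there is a split with $0\le\lambda\le1$ such that*

$$
\alpha_t=\begin{cases}0&\text{if }t\in T_1,\\ \lambda&\text{if }t\in T_2,\\ 1&\text{if }t\in T_3.\end{cases}
$$

For instance, $y=z>0$ and $N_1=N_2=N_3$ give $\lambda=1/2$, so the bound in Theorem 2 is attained. The explicit lists of discriminating equilibria follow by substitution.

**Corollary 5.** *Let $y,z>0$ in a heterogeneous game.*

*(a) Partition $T$ into nonempty sets $A$ and $B$, and let $b$ individuals have a type in $B$. Exactly one symmetric equilibrium takes a value $\alpha_A$ on $A$ and a larger value $\alpha_B$ on $B$, namely*

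$$
(\alpha_A,\alpha_B)=
\begin{cases}
\left(\frac{c-b}{n-b-1},\,1\right)&\text{if }b<c,\\[2pt]
(0,\,1)&\text{if }c\le b\le c+1,\\[2pt]
\left(0,\,\frac{c}{b-1}\right)&\text{if }b>c+1.
\end{cases}
$$

*(b) Partition $T$ into nonempty sets $T_1,T_2,T_3$. A symmetric equilibrium that is constant on each of them, with strictly increasing values, exists if and only if*

$$
N_3<c\qquad\text{and}\qquad N_1<n-1-c. \tag{5}
$$

*Its values are then $0$, $\lambda$ and $1$.*

Parts (a) and (b) are Theorems 4 and 5 of Laruelle and Rocha (2022), with one correction. Their version of (a) has strict inequalities in the middle line, and so omits the equilibria with $b=c$ or $b=c+1$. For example, take $y=z=1$ and two types with three and two members, so that $b=c=2$. For the strategy $(0,1)$, equations (1) and (2) give $q=(1/2,1/4)$ and $g=(0,1/2)$. By (3) it is an equilibrium.

## 4. Discussion

The limit of three has two sources. A player with two actions can cooperate, defect or randomize. And since nobody meets herself, opponents who are treated differently cooperate with different probabilities, so only one treatment can involve randomizing. No restriction on memory or reasoning is involved. If the pair were drawn with replacement, (1) would become $q_t=S/n$. Every strategy with population average $\zeta$ would then be an equilibrium, and the limit would disappear.

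Identity (1) also connects the model to market entry games (Selten and Güth, 1982; Duffy and Hopkins, 2005). Regard each individual as a firm that earns $0$ by staying out, and $c$ minus the number of other entrants by entering. If firms of type $t$ enter with probability $\alpha_t$, entry pays such a firm $c-(S-\alpha_t)$ in expectation. For $y,z>0$ this is a positive multiple of $g_t$. The symmetric equilibria of the heterogeneous anti-coordination game are therefore the Nash equilibria of the entry game in which firms of the same type use the same probability.

In entry games, the pattern of sure entrants, sure non-entrants and one common mixing probability of the form (4) is well known; see Duffy and Hopkins (2005). We claim no novelty for that pattern or for the indifference argument behind it. Our contribution is to reach it in heterogeneous games by a direct count, and to shorten and complete the classification accordingly.

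## Appendix

**Proof of Theorem 1.** For the constant strategy $a$, (1) gives $q_t=a$, so $g_t=y-(y+z)a$. Condition (3) then reads $y\le0$ if $a=0$, $z\le0$ if $a=1$, and $a=\zeta$ if $0<a<1$. ∎

**Proof of Theorem 2.** If $0<\alpha_t<1$, the player is indifferent against type $t$, so $q_t=\zeta$ by (2). By (1), $\alpha_t=S-(n-1)\zeta=S-c$, which does not depend on $t$. ∎

**Proof of Theorem 3.** Suppose that $\alpha_s<\alpha_t$ in a symmetric equilibrium. Then $\alpha_s<1$ and $\alpha_t>0$, so $g_s\le0\le g_t$ by (3). As $y+z<0$, this means $q_s\le\zeta\le q_t$. But (1) gives $q_s>q_t$. ∎

**Proof of Theorem 4.** Put $\theta=S-c$. By (1) and (2), $g_t=(y+z)(\alpha_t-\theta)/(n-1)$, so $g_t$ has the sign of $\alpha_t-\theta$. Note also that $\lambda$ is the unique solution $x$ of

$$
N_2x+N_3=c+x. \tag{6}
$$

Suppose that $\alpha$ has the stated form. Then $S=N_2\lambda+N_3=c+\lambda$, so $\theta=\lambda\in[0,1]$. Thus $g_t\le0$ on $T_1$, $g_t=0$ on $T_2$ and $g_t\ge0$ on $T_3$, which gives (3).

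Conversely, let $\alpha$ be a symmetric equilibrium. Define $T_1$, $T_2$ and $T_3$ by $\alpha_t=0$, $0<\alpha_t<1$ and $\alpha_t=1$, respectively. By Theorem 2, $\alpha_t=\theta$ on $T_2$. Hence $N_2\theta+N_3=S=c+\theta$, and $\theta=\lambda$ by (6). By Theorem 1, $\alpha$ is neither the constant $1$ nor the constant $0$, so some $\alpha_s<1$ and some $\alpha_t>0$. Then (3) gives $\alpha_s\le\theta\le\alpha_t$, so $0\le\lambda\le1$. ∎

**Proof of Corollary 5.** As in the last proof, represent each equilibrium by the split in which $T_2$ consists of the types with $0<\alpha_t<1$. If $T_2\ne\emptyset$, then $N_2-1>0$ and

$$
\lambda=\frac{c-N_3}{N_2-1},\qquad 1-\lambda=\frac{n-1-c-N_1}{N_2-1}.
$$

So $0<\lambda<1$ is equivalent to (5). With Theorem 4, this proves (b).

In (a), the split must be $(\emptyset,A,B)$, $(A,\emptyset,B)$ or $(A,B,\emptyset)$. Since $0<c<n-1$, condition (5) reads $b<c$ for the first and $b>c+1$ for the third. For the second, $\lambda=b-c$, which lies in $[0,1]$ exactly when $c\le b\le c+1$. Exactly one of these three conditions holds, and (4) gives the stated values. ∎
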